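# Universal Dynamics of Replicator Equations in Parallel Neural Networks with Nearly Uniform Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Bagdasaryan, Kalampakas and Saburov described the distribution of toxic neurotransmitters over $m$ parallel synaptic links by a discrete-time replicator equation built from one convex damage function. The price of cognition of their network is $1$. They proved that every interior orbit converges to the optimum if the step size is small relative to the damage function. We show how badly convergence can fail without this restriction, even when the simplex is invariant and the optimum is asymptotically stable.

For every $m\ge3$ and all link weights sufficiently close to uniform, we construct a $C^\infty$ convex, strictly increasing damage function and a step size for which the replicator map is *universal*. This means that its rescaled iterates approximate every diffeomorphism of $\mathbb R^{m-1}$, with all derivatives, on compact sets. The optimum still attracts every interior orbit that starts outside a small neighbourhood of the vertices. It coexists with infinitely many attracting cycles and, up to iteration, with a copy of every hyperbolic attractor of a diffeomorphism of $\mathbb R^{m-1}$. For uniform weights, one damage function serves all $m\ge3$, with a step size depending on $m$. Some restriction on the weights is necessary.

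## Highlights

- On $m\ge3$ links with nearly uniform weights, one convex function of one variable can produce universal dynamics in the full dimension $m-1$.
- In these examples the price of cognition is $1$ and the optimum is the only stable fixed point.
- Any finitely many of the hyperbolic attractors obtained survive perturbation and occur for polynomial damage functions.
- If one weight is less than a tenth of each of the others, all interior orbits converge whenever the growth factors are positive on the simplex.

## 1. Introduction

Two neurons may communicate through many synaptic links, and toxic neurotransmitters damage the links that carry them. In [1], Bagdasaryan, Kalampakas and Saburov treat this as a routing problem on a parallel network. Their *price of cognition*, an analogue of the price of anarchy, compares the damage at equilibrium with the least possible damage. For a class of networks in which this price is $1$, they propose a replicator equation and prove that it drives every interior distribution to the optimum, under a bound on the step size.

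The model is very rigid. All links have the same damage function up to scale, that function is convex, and the equilibrium is unique and optimal. One may therefore hope that the step-size bound can be dropped once the equation is well defined and the optimum is stable. Failing that, one may hope to classify the other attractors.

In this paper we show that neither is possible in general. For $m\ge3$ links with nearly uniform weights, we construct such an equation whose rescaled iterates are dense among all diffeomorphisms of $\mathbb R^{m-1}$. Thus a single equation of this form displays every phenomenon that occurs robustly in a bounded region for some diffeomorphism of that dimension. The damage function is obtained from an arbitrary smooth one by changing it only at concentrations near saturation and above. The results concern the mathematical model, and we make no physiological claim.

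## 2. The Price of Cognition and the Convergence Problem

Let $\mathbb S^{m-1}=\{\mathbf x\in\mathbb R^m_+:\sum_kx_k=1\}$. A *damage function* is a convex, strictly increasing $C^1$ function $\ell:[0,\infty)\to[0,\infty)$ with $\ell(0)=0$. Given weights $\mathbf p\in\operatorname{int}\mathbb S^{m-1}$, link $k$ suffers the damage $\ell(x_k/p_k)$, and the *cumulative damage* is
$$\mathbf{CD}(\mathbf x)=\sum_k x_k\,\ell(x_k/p_k).$$

At a Nash equilibrium every used link has minimal damage. An unused link has no damage, so all links are used and $\mathbf x=\mathbf p$. Jensen's inequality for $z\ell(z)$ gives $\mathbf{CD}(\mathbf x)\ge\ell(1)=\mathbf{CD}(\mathbf p)$. Hence the price of cognition, $\mathbf{CD}(\mathbf p)/\min\mathbf{CD}$, equals $1$ (see [1, 2]).

The replicator equation of [1], with step size $\varepsilon\in(-1,0)$, is
$$(\mathcal R(\mathbf x))_k=x_kw_k(\mathbf x),\qquad w_k(\mathbf x)=1+\varepsilon\big(\ell(x_k/p_k)-\mathbf{CD}(\mathbf x)\big).\tag{1}$$
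Let $\mu$ be the maximum of $(z\ell(z))'$ on $[0,1/\min_kp_k]$. By the main theorem of [1], if $|\varepsilon|\mu<1$, then $\mathbf p$ is the only stable fixed point and attracts every interior orbit.

Large steps are known to cause chaos in congestion games. This was shown for multiplicative weights in [3, 4]. Falniowski and Mertikopoulos [5] proved Li–Yorke chaos for the update rule (1) with two strategies and affine costs, which is the closest earlier result on this rule. Other two-strategy protocols are treated in [6]. More recently, pairs of coexisting attractors were exhibited in [7], and attractors whose inefficiency is exponential in the degree of the costs in [8]. These results give particular kinds of non-convergence rather than universality.

Arbitrary dynamics has been realized in less rigid models. Smale [9] did so for competing species. Andrade, Frongillo and Piliouras [10] approximated any given flow by the continuous-time replicator equation of a matrix game. There the game and its number of strategies depend on the target and on the accuracy. In our result, one potential game with $m$ strategies serves all targets of dimension $m-1$ and all accuracies.

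The notion of universality that we use is adapted from Turaev [11]; see also Bonatti and Díaz [12]. Several ideas in the proof are borrowed. Realizing a composition along a chain of small balls goes back to Ruelle and Takens [13]. Obtaining polynomial maps by rescaling near homoclinic tangencies, and composing them, comes from [11, 14]. The Lie algebra argument in Section 3.4 follows the method of Andersén and Lempert [15].

The perturbations in [11, 14] are functions on the whole phase space, and they are not available here. We can vary only one function of one variable. It is shared by all links, must remain convex and strictly increasing, and must keep the simplex invariant.

## 3. Universal Replicator Equations in Parallel Neural Networks

*Smooth* means $C^\infty$. Unless stated otherwise, convergence of maps means uniform convergence of all derivatives on compact sets. Put $d=m-1$ and $\mathbb H=\{\zeta\in\mathbb R^m:\sum_k\zeta_k=0\}\cong\mathbb R^d$.

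**Definition 1 (Admissible Step Size).** The step size $\varepsilon$ is *admissible* if $w_k>0$ on $\mathbb S^{m-1}$ for all $k$. In that case $\mathcal R$ preserves the simplex and its interior.

**Definition 2 (Universality).** The map $\mathcal R$ is *universal in* $\Omega\subset\operatorname{int}\mathbb S^{m-1}$ if, for every smooth diffeomorphism $G$ of $\mathbb H$, there are points $\mathbf x_j$, positive numbers $\rho_j\to0$ and integers $n_j\ge1$ such that
$$\frac{\mathcal R^{n_j}(\mathbf x_j+\rho_j\zeta)-\mathbf x_j}{\rho_j}\longrightarrow G(\zeta),\tag{2}$$
and the orbits of the points $\mathbf x_j+\rho_j\zeta$, $|\zeta|\le j$, stay in $\Omega$ up to time $n_j$.

For $0<\delta<1/2$, define the open set
$$\Omega_\delta=\Big\{\mathbf x\in\operatorname{int}\mathbb S^{m-1}:\ \max_kx_k>1-\delta,\quad \mathbf{CD}(\mathbf x)>\delta^{-1}\mathbf{CD}(\mathbf p)\Big\}.$$
Our main result is the following.

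**Theorem 1.** *Let $m\ge3$ and $0<\delta<1/2$, and let $\ell_0$ be a smooth damage function. For every $\varepsilon<0$ sufficiently close to $0$, and every $\mathbf p$ with $\max_k|p_k-1/m|\le\varepsilon^2$, there is a smooth damage function $\ell$, equal to $\ell_0$ on $[0,m-\delta]$, with the following properties:*

*(i) $\varepsilon$ is admissible, and $\mathbf p$ is the only Nash equilibrium and the only stable fixed point;*

*(ii) every interior orbit that starts with $\max_kx_k\le1-\delta$ converges to $\mathbf p$;*

*(iii) $\mathcal R$ is universal in $\Omega_\delta$.*

The function $\ell$ depends on $\varepsilon$ and $\mathbf p$. In our construction $|\varepsilon|\mu$ is of order $|\varepsilon|^{-2/m}$, so there is no conflict with [1].

**Theorem 2.**

*(i) There is one smooth damage function $\ell$ with the following property. For every $m\ge3$ and uniform weights, some step size gives conclusions (i)–(iii) of Theorem 1 with $\delta=1/4$.*

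*(ii) Each map in Theorem 1 has infinitely many attracting periodic orbits in $\Omega_\delta$. Every hyperbolic attractor of a smooth diffeomorphism of $\mathbb R^{m-1}$ is topologically conjugate to an attractor of some iterate of this map.*

*(iii) Any finitely many of the attractors obtained in (ii), together with conclusions (i) and (ii) of Theorem 1, persist under small changes of $\varepsilon$, of $\mathbf p$, and of the damage function in $C^1[0,m+1]$. In particular, they occur for a polynomial damage function.*

The proof follows orbits on which the links take turns in carrying almost all of the load. Along them, (1) is close to a recurrence containing an arbitrary function, and convexity places almost no restriction on that function (Section 3.2). We use this freedom to build a repelling periodic point, and a curve that is sent to it with zero derivative (Sections 3.3 and 3.5). After a small perturbation, each passage near the curve applies a quadratic map with freely chosen parameters (Section 3.6). Compositions of these maps approximate every diffeomorphism (Section 3.4).

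### 3.1. Regions of Convergence

Part (i) below is a local form of the order-preservation argument of [1]. Part (ii) shows that Theorem 1 cannot hold for all weights.

**Proposition 1.** *Let $\ell$ be any damage function.*

*(i) Suppose that $Z>1$ and $|\varepsilon|(z\ell(z))'<1$ on $[0,Z]$. Then $\mathbf p$ is stable and attracts every interior point with $\max_kx_k/p_k\le Z$.*

*(ii) If $\varepsilon$ is admissible and $p_k>10p_1$ for all $k\ne1$, then every interior orbit converges to $\mathbf p$.*

*Proof.* Put $f=|\varepsilon|\ell$, $z_k=x_k/p_k$ and $\bar f=\sum_ix_if(z_i)$.

(i) One step applies to every $z_k$ the function $z(1+\bar f-f(z))$, which vanishes at $0$ and increases strictly on $[0,Z]$. So positivity and order are preserved. Since $\bar f$ is an average of the $f(z_i)$, the largest $z_k$ does not increase, and the smallest one, $z_*$, does not decrease. This proves invariance of the region and stability.

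Since $z_*$ has a positive limit, its growth factor $1+\sum_ix_i(f(z_i)-f(z_*))$ tends to $1$. The $x_i$ are bounded away from $0$, so $z_i-z_*\to0$. Now $\sum_ip_iz_i=1$ gives $z_i\to1$.

(ii) Let $Z=\max_{k\ne1}1/p_k$, so that $1/(2p_1)>5Z$. Admissibility at a point with $x_1=1/2$ gives $f(1/(2p_1))-f(Z)<2$. By convexity, $4Zf'(Z)<2$, and hence $(zf)'\le2Zf'(Z)<1$ on $[0,Z]$.

By (i), it remains to exclude an interior orbit with $z_1>Z$ at all times. On such an orbit $x_1$ decreases, and $z_k\le(1-p_1Z)Z$ for $k\ne1$. Therefore $1-w_1=\sum_{k\ne1}x_k(f(z_1)-f(z_k))$ is bounded below by a positive constant. This forces $x_1\to0$, a contradiction. ∎

### 3.2. The Limit Equation

From now on $m\ge3$, and links are indexed modulo $m$. We write
$$\varepsilon=-\eta^m,\qquad \max_k|p_k-1/m|\le\eta^{2m}.$$
All limits as $\eta\to0$ are uniform in such $\mathbf p$.

Let $V=\mathbb R^m/\mathbb R(1,\dots,1)$. Let $e_n\in V$ be the class of the $n$-th basis vector, and put $C_n\xi=\xi_n-\xi_{n+1}$. Define diffeomorphisms $\Psi_n:V\to\operatorname{int}\mathbb S^{m-1}$ by
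$$(\Psi_n\xi)_{n+j}=\frac{\eta^j\exp(\xi_{n+j})}{\sum_{i=0}^d\eta^i\exp(\xi_{n+i})},\qquad 0\le j\le d.$$
For $K>0$, let $\mathcal B_K=\{\xi:\max_n|C_n\xi|\le K\}$. Let $\mathcal F_K$ be the set of smooth $\phi:\mathbb R\to\mathbb R$ with $\|\phi\|_{C^2}\le K$.

**Proposition 2.** *Fix $m,\delta,\ell_0$ and $K$, and let $\eta$ be small. Every $\phi\in\mathcal F_K$ determines a smooth damage function $\ell_\phi$, equal to $\ell_0$ on $[0,m-\delta]$, for which $\varepsilon$ is admissible and $\Psi_n(\mathcal B_K)\subset\Omega_\delta$. Moreover,*
$$\Psi_{n+1}^{-1}\mathcal R\,\Psi_n(\xi)=\Phi_n\big(\xi,\phi(U_n(\xi))\big),\qquad\xi\in\mathcal B_K.\tag{3}$$
*Here $U_n$ and $\Phi_n$ are smooth and do not depend on $\phi$. As $\eta\to0$, on $\mathcal B_K\times[-K,K]$,*
$$U_n\to C_n,\qquad\Phi_n(\xi,c)\to\xi+(c-C_n\xi)e_n.\tag{4}$$

*Proof.* Let $J=[e^{-K-1},e^{K+1}]$. Choose a smooth $\psi:\mathbb R\to[0,1]$ with compact support in $(0,\infty)$ and $\{\psi=1\}=J$. Define $\Gamma_1$ by $\Gamma_1''=2\psi(y)/y^3$ and $\Gamma_1=1/y$ on $J$. Then $\Gamma_1$ is convex and decreases to $-\infty$, and $\Gamma_1<1/y$ on $(0,\infty)\setminus J$.

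Rounding the corner of $\max(\Gamma_1,0)$ gives a smooth convex function $\Gamma_0\ge0$. It vanishes for large $y$, equals $1/y$ on $J$, satisfies $y\Gamma_0(y)<1$ off $J$, and has $\Gamma_0''>0$ near $J$. Take a cutoff $0\le\chi\le1$, equal to $1$ near $J$, with compact support in $\{y>0:\Gamma_0''(y)>0\}$. Put
$$\Gamma(y)=\Gamma_0(y)-\eta^{m-1}\chi(y)\frac{e^{\phi(-\log y)}}{y},\qquad \ell_\phi(z)=\ell_0(z)+\eta^{-m-1}\Gamma\Big(\frac{1-z/m}{\eta}\Big).\tag{5}$$
For small $\eta$, uniformly in $\phi\in\mathcal F_K$, the function $\Gamma$ is convex. It vanishes for large $y$, so it is nonnegative and nonincreasing. Thus $\ell_\phi$ is a smooth damage function, equal to $\ell_0$ on $[0,m-\delta]$.

We check admissibility. For any $\mathbf x\in\mathbb S^{m-1}$, the argument of $\Gamma$ on link $k$ is
$$y_k=\eta^{-1}\big(1-x_k/(mp_k)\big)=\eta^{-1}(1-x_k)+O(\eta^m).$$
Since $\Gamma$ is uniformly bounded on $[-1,\infty)$,
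$$1-w_k\le(1-x_k)\,\eta^m\ell_\phi(x_k/p_k)=y_k\Gamma(y_k)+O(\eta^m).$$
Where $\chi=1$, we have $y\Gamma(y)\le1-e^{-K}\eta^{m-1}$. Elsewhere $y\Gamma(y)$ is at most a constant less than $1$. Hence $w_k>0$.

Now let $\mathbf x=\Psi_n\xi$ with $\xi\in\mathcal B_K$. Then $y_n=e^{-C_n\xi}+O(\eta)\in J$, while $\Gamma(y_k)=0$ for $k\ne n$. Also $x_n=1-O(\eta)$, $\mathbf{CD}(\mathbf x)$ has order $\eta^{-m-1}$, and $\mathbf{CD}(\mathbf p)=\ell_0(1)$. So $\mathbf x\in\Omega_\delta$.

Set $U_n=-\log y_n$ and $c=\phi(U_n)$. Then $\Gamma(y_n)=(1-\eta^{m-1}e^c)/y_n$, and
$$w_n=1-\frac{1-x_n}{\eta}\Gamma(y_n)+O(\eta^m)=\eta^{m-1}\big(e^c+O(\eta)\big),$$
$$w_k=1+\frac{x_n}{\eta}\Gamma(y_n)+O(\eta^m)=\eta^{-1}\big(e^{C_n\xi}+O(\eta)\big),\qquad k\ne n.$$
The errors are smooth functions of $(\xi,c)$ that do not otherwise involve $\phi$, and their derivatives obey bounds of the same order.

In the chart $\Psi_{n+1}$, the point $\mathcal R(\mathbf x)$ has $n$-th coordinate $\xi_n+\log(\eta^{1-m}w_n)$, and its other coordinates are $\xi_k+\log(\eta w_k)$. Subtracting $C_n\xi$ from every coordinate gives (3) and (4). ∎

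We call (3) *step $n$*, and we say that it *reads* $\phi$ at the point $u_n=U_n(\xi^n)$, where $\xi^n$ is the current state. The *limit equation* is
$$\xi^{n+1}=\xi^n+(\phi(u_n)-u_n)e_n,\qquad u_n=C_n\xi^n.$$
In it, step $n$ changes only the differences $C_{n-1}\xi$ and $C_n\xi$. Hence $C_{n+i}\xi^n=u_{n+i}$ for $0\le i<d$, and these $d$ numbers determine $\xi^n$. Since $C_n\xi^{n+1}=\phi(u_n)$ and $C_0+\dots+C_d=0$, the limit equation is equivalent to
$$u_{n+1}+\dots+u_{n+d}=-\phi(u_n).\tag{6}$$
Every finite sequence of distinct numbers solves (6) for some $\phi$, and the slopes $\phi'(u_n)$ can then be chosen freely.

### 3.3. Words, Gates and Correctors

Put $\Pi_n\xi=(C_n\xi)e_n$, a projection of rank one. Step $n$ of the limit equation has derivative $D_n=I+(k_n-1)\Pi_n$, where $k_n=\phi'(u_n)$. A *word* is a real sequence $(k_0,\dots,k_{N-1})$ with $N$ divisible by $m$. Its *product* is $D_{N-1}\cdots D_0$.

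**Proposition 3.** *Every element of $GL(V)$ is the product of a word.*

*Proof.* The words of length $m$ with a single letter different from $1$ give all the maps $\exp(t\Pi_n)=I+(e^t-1)\Pi_n$. They also give a map of determinant $-1$. So it suffices to show that the $\Pi_n$ generate the Lie algebra $\operatorname{End}V$.

Let $\Pi_{i,j}\xi=(\xi_i-\xi_j)e_i$, so that $\Pi_n=\Pi_{n,n+1}$. For distinct $i,j,k$ we have $\Pi_{i,k}=\Pi_{i,j}-[\Pi_{i,j},\Pi_{j,k}]$. Thus all $\Pi_{i,j}$ are generated. They span $\operatorname{End}V$, because the $e_i$ span $V$ and, for each $i$, the forms $\xi_i-\xi_j$ span $V^*$. ∎

**Definition 3 (Gate).** Let $\Pi=L^{-1}\Pi_0L$ be any projection of rank one. A *gate* for $\Pi$ consists of a word with product $L$, then the word $(k,1,\dots,1)$ of length $m$, and then a word with product $L^{-1}$. The letter $k$ is *marked*. The product of the gate is $I+(k-1)\Pi$.

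The projections of rank one span $\operatorname{End}V$. For $w\ne0$, those with $\Pi w\ne0$ are dense among them, so they contain a basis of $\operatorname{End}V$.

**Definition 4 (Corrector).** A *corrector* for $w\ne0$ is a concatenation of gates for such a basis, with all marked letters equal to $1$. Its product is $I$. As a function of the $d^2$ marked letters, the product is a local diffeomorphism onto a neighbourhood of $I$.

### 3.4. Compositions of Quadratic Maps

Identify $V$ with $\mathbb R^d$ by a basis $f_1=e_0,\ f_2,\dots,f_d$, where $f_2,\dots,f_d\in\ker C_0$. We write $\zeta_i$ for the coordinates in this basis and $E_i$ for the coordinate projections. Thus $E_1=\Pi_0$. Fix an involution $M_0$ with no zero entries, for example a generic reflection. Put $Q_0(\zeta)=\zeta_1^2f_1$.

**Proposition 4.** *Let a linear map $M$ and a homogeneous quadratic map $Q$ be sufficiently close to $M_0$ and $Q_0$. Then every smooth diffeomorphism of $\mathbb R^d$ is a limit of compositions of the maps*
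$$\zeta\mapsto a+M\big(\operatorname{diag}(t)\zeta+\sigma Q(\zeta)\big),\qquad a,t\in\mathbb R^d,\quad\sigma>0.\tag{7}$$

*Proof.* Let $\mathcal S$ be the closure of the set of these compositions. It is a semigroup, and it contains the maps (7) with $\sigma=0$.

*Affine maps.* The matrix $M_0E_1M_0$ has no zero entries, and the functions $t_j/t_i$, $i\ne j$, are linearly independent. So there are finitely many invertible diagonal matrices $\Delta_l$ such that the matrices $\Delta_l^{-1}M_0E_1M_0\Delta_l$, together with the diagonal matrices, span all matrices. The map
$$(t,s)\mapsto M^2\operatorname{diag}(t)\prod_l\Big(M^2\Delta_l^{-1}\,M(I+s_lE_1)\,M\Delta_l\Big)$$
takes values in $\mathcal S$. For $M=M_0$ it is a submersion at $t=(1,\dots,1)$, $s=0$, with value $I$. For nearby $M$, its image therefore contains a neighbourhood of $I$. Hence $\mathcal S$ contains all matrices of positive determinant. Varying $a$ and the signs in $t$, we obtain all invertible affine maps.

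*Vector fields.* Let $\mathcal L^+$ be the set of smooth fields $\mathsf X$ for which there are $G_h\in\mathcal S$, $h>0$, with $(G_h-\mathrm{id})/h\to\mathsf X$ as $h\downarrow0$. It is a convex cone, by composition, and it is closed, by a diagonal argument. It is invariant under conjugation by any diffeomorphism that lies in $\mathcal S$ together with its inverse.

So $\mathcal L=\mathcal L^+\cap(-\mathcal L^+)$ is a closed vector space with the same invariance, and it contains the affine fields. If $\mathsf X\in\mathcal L$ is complete, its flow lies in $\mathcal S$. Indeed, $(G_{t/n})^n$ converges to the time-$t$ map, by Euler's method applied to the equation and its variational equations.

We have $\mathrm{id}+hQ\in\mathcal S$, and conjugation by $-I$ turns $Q$ into $-Q$. Thus $Q\in\mathcal L$.

For every $k\ge2$, the linear conjugates of $\zeta_1^kf_1$ are the fields $\lambda(\zeta)^kb$, where $\lambda$ is a linear form with $\lambda(b)=1$. By scaling and continuity, their span contains $\lambda(\zeta)^kb$ for all $\lambda$ and $b$. It therefore contains all homogeneous fields of degree $k$. For $k=2$ finitely many conjugates suffice, so the spanning property passes from $Q_0$ to nearby $Q$. Hence $\mathcal L$ contains all quadratic fields.

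In particular, $\mathcal L$ contains the complete field $\mathsf S=\zeta_1^2f_2$; here we use $d\ge2$. Differentiating the conjugation by its flow shows that $[\mathsf S,\mathsf X]=D\mathsf X\cdot\mathsf S-D\mathsf S\cdot\mathsf X$ lies in $\mathcal L$ for all $\mathsf X\in\mathcal L$. For $k\ge2$,
$$\big[\mathsf S,\ \zeta_1^{k-1}\zeta_2f_1+\zeta_1^{k-2}\zeta_2^2f_2\big]=\zeta_1^{k+1}f_1.$$
By induction, $\mathcal L$ contains all polynomial fields, and so all smooth fields.

*Diffeomorphisms.* After composing a diffeomorphism $G$ with an affine map, we may assume that $G(0)=0$ and $DG(0)=I$. Then $G(t\zeta)/t$, $0\le t\le1$, is a smooth isotopy from the identity to $G$. Cut off its generating field outside a neighbourhood of the trajectories of a given ball, and freeze the field on short time intervals. This approximates $G$ on the ball by compositions of flows of compactly supported fields. Hence $G\in\mathcal S$. ∎

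### 3.5. A Repeller with a Curve of Critical Homoclinic Points

We fix two words. The word $(k'_n)$, of length $N'$, is a word with product $2I$ followed by a corrector. The word $(k_n)$, of length $N$, consists of the following parts, in this order:

1. the word $(0,1,\dots,1)$ of length $m$;
2. for $j=2,\dots,d$ in turn, a corrector for $v_j=f_j+\dots+f_d$, followed by a gate for $E_j$ with marked letter $0$;
3. a word with product $M_0$.

Let $\mathcal A$ be the set of marked positions in part 2, and put $v=v_2$. If we apply the matrices $D_n$ of the second word successively to $v$, the vector entering each gate of stage $j$ is $v_j$. It is not annihilated by the projection of that gate. Therefore
$$\lambda_n:=C_nD_{n-1}\cdots D_0v\ne0,\qquad n\in\mathcal A.\tag{8}$$

Let $F$ and $T$ be the compositions of the first $N'$ steps and of the first $N$ steps. They represent $\mathcal R^{N'}$ and $\mathcal R^N$ in the chart $\Psi_0$. We first choose a function $\phi^0$ for the limit equation, and write $F^0,T^0$ for the resulting maps.

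*The repeller.* Take an $N'$-periodic sequence $(\alpha_n)$ with $N'$ distinct values, and a small $\omega>0$. Define $P^0,b^0\in V$ by $C_nP^0=\alpha_n$ and $C_nb^0=\alpha_n+\omega$ for $0\le n<d$. On a closed interval $I'_n$ centred at $\alpha_n$, put
$$\phi^0(u)=-(\alpha_{n+1}+\dots+\alpha_{n+d})+k'_n(u-\alpha_n),\qquad0\le n<N'.$$
For $n<d$, let $I'_n$ have radius $3\omega/4$. For the other $n$, let its radius be a fixed large multiple of $\omega$. Then orbits starting on the segment $[P^0,(P^0+b^0)/2]$ read $\phi^0$ in the interior of $I'_n$ at each step $n<N'$.

For small $\omega$, these intervals are disjoint and miss the points $\alpha_n+\omega$, $n<d$. By (6), near that segment,
$$F^0(\xi)=P^0+2(\xi-P^0).$$
Fix a thin convex open neighbourhood $W$ of $[P^0,b^0]$ such that all of this holds near $(P^0+\overline W)/2$.

*The homoclinic orbit.* Choose distinct numbers $\beta_0,\dots,\beta_{N-1}$ outside $\bigcup I'_n$, with $\beta_n=\alpha_n+\omega$ for $n<d$. Put $\beta_{N+n}=\alpha_n$ for $0\le n<d$. Take small closed intervals $I_n$ centred at $\beta_n$, $0\le n<N$, disjoint from each other and from all $I'_i$. On $I_n$ put
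$$\phi^0(u)=-(\beta_{n+1}+\dots+\beta_{n+d})+\begin{cases}(u-\beta_0)^2,&n=0,\\ k_n(u-\beta_n),&n>0.\end{cases}$$
Step $0$ squares the first coordinate of a displacement from $b^0$. The remaining steps are affine, with total linear part $M_0E_1$. So, for small $\zeta$,
$$T^0(b^0+\zeta)=P^0+M_0Q_0(\zeta).\tag{9}$$

Extend $\phi^0$ to a smooth function with compact support. Fix $K>\|\phi^0\|_{C^2}$ so large that all these orbit segments lie in a compact subset of the interior of $\mathcal B_K$.

We now transfer this structure to the true steps (3). In the rest of this subsection, limits refer to $\eta\to0$, and neighbourhoods and cutoffs do not depend on $\eta$. For $\xi$ near $b^0$ and $c\in\mathbb R^{\mathcal A}$ near $0$, define $\xi^n(\xi,c)$ and $u_n(\xi,c)$ by
$$\xi^0=\xi,\qquad u_n=U_n(\xi^n),\qquad\xi^{n+1}=\Phi_n\big(\xi^n,\phi^0(u_n)+c_n\big),$$
where $c_n=0$ for $n\notin\mathcal A$. We take the neighbourhood so small that $u_n\in\operatorname{int}I_n$ for $n<N$.

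**Proposition 5.** *For small $\eta$, the following hold on this neighbourhood.*

*(i) The derivative $\partial_c\xi^N$ is onto.*

*(ii) There are smooth functions $\tau_1(\xi)$ and $\kappa_n(\xi,c,\tau')$, where $n\in\mathcal A$ and $\tau'=(\tau_2,\dots,\tau_d)$, and smooth matrices $X(\xi,c)$, $Y(\xi)$, with*
$$\tau_1\to2C_0(\xi-b^0),\qquad\kappa_n(\xi,c,0)\to k_n,\qquad X\to M_0,\qquad Y\to I,$$
*that have the following property. Suppose that $\phi\in\mathcal F_K$ equals $\phi^0$ on $I_n$ for $n\notin\mathcal A$, and that at the points $u_n=u_n(\xi,c)$*
$$\phi(u_n)=\phi^0(u_n)+c_n,\qquad\phi'(u_n)=\kappa_n(\xi,c,\tau'),\qquad n\in\mathcal A.\tag{10}$$
*Then*
$$T(\xi)=\xi^N(\xi,c),\qquad DT(\xi)=X\operatorname{diag}(\tau_1(\xi),\tau')\,Y.\tag{11}$$

*Proof.* (i) It suffices to check the limit equation, where $\xi^N$ is affine in $c$. The offset in the gate for $E_j$ moves $\xi^N$ along $M_0f_j$, for $2\le j\le d$. The offsets in the first corrector move its output along the ranges of its projections, and these span $V$. The remaining steps have linear part $M_0E_1$, so we also obtain the direction $M_0f_1$.

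(ii) The orbit depends only on $(\xi,c)$. If the slope of $\phi$ at step $n$ is $k$, the derivative of that step is $\partial_\xi\Phi_n+k\,\partial_c\Phi_n\,dU_n$. Put
$$A=\partial_\xi\Phi_n+\partial_c\Phi_n\,dU_n,\qquad\theta=dU_nA^{-1}\partial_c\Phi_n,\qquad\widetilde\Pi=\theta^{-1}A^{-1}\partial_c\Phi_n\,dU_n.$$
By (4), $A\to I$ and $\theta\to1$, and $\widetilde\Pi$ is a projection tending to $\Pi_n$. The matrix $S=\widetilde\Pi\Pi_n+(I-\widetilde\Pi)(I-\Pi_n)$ tends to $I$ and satisfies $S\Pi_n=\widetilde\Pi S$. Hence the derivative of the step is exactly
$$AS\big(I+(\tau-1)\Pi_n\big)S^{-1},\qquad\tau=1+\theta(k-1).$$

Consequently the gate for $E_j$ has derivative $X_j(I+(\tau_j-1)E_j)Y_j$. Here $X_j,Y_j\to I$ depend only on $(\xi,c)$, and $\tau_j$ can be prescribed by the choice of the marked slope. The same formula holds with $j=1$ for part 1 of the word. There the slope is $2(u_0-\beta_0)$, which defines $\tau_1(\xi)$.

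By Definition 4 and the implicit function theorem, we can choose the marked slopes in the corrector of stage $j$ so that its derivative is $Y_j^{-1}X_{j-1}^{-1}$. These slopes are smooth in $(\xi,c)$ and tend to $1$. The intermediate factors now cancel. We obtain (11), where $Y=Y_1$ and $X$ is the derivative of part 3 multiplied on the right by $X_d$. ∎

**Proposition 6.** *For small $\eta$ there is a smooth $\phi^*$, with $\phi^*\to\phi^0$, that differs from $\phi^0$ only in the intervals $I'_n$ and in the intervals $I_n$ with $n\in\mathcal A$, and for which the following hold.*

*(i) The map $F$ has a fixed point $P\to P^0$ and an inverse branch $\Theta:W\to W$. There is a smooth embedding $\Lambda:W\to V$ with*
$$\Lambda(P)=0,\qquad D\Lambda(P)=I,\qquad\Lambda\circ\Theta=\tfrac12\Lambda,$$
*and $D\Lambda\to I$ uniformly. These objects depend only on the restriction of $\phi^*$ to $\bigcup I'_n$.*

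*(ii) On a fixed interval $|s|\le\bar s$ there are smooth curves $\gamma(s)\to b^0+sv$ in $W$ and $c(s)\to0$, such that $\phi^*$ satisfies (10) at $(\gamma(s),c(s),0)$ and*
$$\tau_1(\gamma(s))=0,\qquad T(\gamma(s))=P,\qquad DT(\gamma(s))=0.$$
*For $n\in\mathcal A$, the function $u_n(s):=u_n(\gamma(s),c(s))$ is strictly monotone.*

*Proof.* (i) For $\phi=\phi^0$ we have $F\to F^0$, so $F$ has a fixed point $P\to P^0$. At each marked position $n$ of the word $(k'_n)$, let $u'_n$ be the point read by the orbit of $P$. Add to $\phi^0$ the function $h_n(u-u'_n)$, multiplied by a cutoff supported in $I'_n$ and equal to $1$ near $\alpha_n$. The orbit of $P$ is unchanged. By Definition 4, we can choose the constants $h_n\to0$ so that $DF(P)=2I$.

We still have $F\to F^0$. So $F$ has an inverse branch $\Theta:W\to W$ that fixes $P$ and satisfies $\|D\Theta\|\le2/3$ and $\|D^2\Theta\|\to0$.

By Sternberg's theorem [16], a smooth contracting local diffeomorphism with no resonances between the eigenvalues at its fixed point is smoothly conjugate to its linear part near that point. This applies to $D\Theta(P)=\frac12I$ and gives $\Lambda$ near $P$. The formula $\Lambda=2^j\Lambda\circ\Theta^j$ extends it to an embedding of $W$. Finally, $D\Lambda=\lim_j2^jD\Theta^j$, and
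$$\|2D\Theta(\Theta^i\xi)-I\|\le2\|D^2\Theta\|\,(2/3)^i\operatorname{diam}W.$$
Hence $D\Lambda\to I$ uniformly.

(ii) Fix a small $\bar s>0$. Since $C_0v=0$, we can correct $b^0+sv$ in the direction $f_1$ to obtain a curve $\gamma(s)\to b^0+sv$, $|s|\le4\bar s$, on which $\tau_1=0$. By (9) and Proposition 5(i), there is $c(0)\to0$ with $\xi^N(\gamma(0),c(0))=P$. With this initial value, solve
$$\frac{dc_n}{ds}=\big(\kappa_n(\gamma(s),c,0)-k_n\big)\,\frac{d}{ds}u_n(\gamma(s),c(s)),\qquad n\in\mathcal A.\tag{12}$$

The function $u_n$ involves only the $c_i$ with $i<n$. Successive substitution therefore turns (12) into an explicit system, whose right-hand side tends to $0$ with all derivatives. So the solution exists for $|s|\le4\bar s$, and $c\to0$ with all derivatives. It follows that $u_n(s)\to\beta_n+\lambda_ns$, and by (8) each $u_n$, $n\in\mathcal A$, has a smooth inverse.

On $I_n$, add to $\phi^0$ the function $c_n\circ u_n^{-1}$, multiplied by a cutoff that equals $1$ for $|u-\beta_n|\le2|\lambda_n|\bar s$ and $0$ for $|u-\beta_n|\ge3|\lambda_n|\bar s$. Together with the change made in (i), this defines $\phi^*$, and $\phi^*\to\phi^0$.

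For $|s|\le\bar s$, the first condition in (10) holds by definition. The second holds because (12) gives $(\phi^*)'(u_n(s))=k_n+\dot c_n/\dot u_n=\kappa_n$. By (11), $DT(\gamma(s))=0$. Thus $T\circ\gamma$ is constant, and its value at $s=0$ is $P$. ∎

### 3.6. Rescaled Iterates

Let $X(s),Y(s)$ be the values of $X,Y$ at $(\gamma(s),c(s))$. For $\phi=\phi^*$, put
$$B(s)=D\Lambda(\gamma(s))^{-1},\qquad q_s(\zeta)=\tfrac12D^2T(\gamma(s))[\zeta,\zeta].$$
Consider the maps
$$\zeta\mapsto a+B(0)\big(X(0)\operatorname{diag}(t)Y(0)\zeta+\sigma q_0(\zeta)\big),\qquad a,t\in\mathbb R^d,\quad\sigma>0.\tag{13}$$
Conjugation by $Y(0)$ puts them in the form (7), with
$$M=Y(0)B(0)X(0)\to M_0,\qquad Q=X(0)^{-1}\circ q_0\circ Y(0)^{-1}\to Q_0.$$
The second limit follows from (9).

We now fix any sufficiently small $\eta$, and we fix $\mathbf p$. Then $\|\phi^*\|_{C^2}<K$, and by Proposition 4 compositions of the maps (13) approximate every diffeomorphism of $V$.

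Call a smooth $\phi$ *good* if $\|\phi\|_{C^2}<K$ and $\phi-\phi^*$ has compact support in the open set
$$\mathcal O=\bigcup_{n\in\mathcal A}u_n\big((0,\bar s)\big).$$
A good function has the same $P,\Theta,\Lambda$ as $\phi^*$. It also agrees with $\phi^*$ near $u_n(s)$ for all sufficiently small $s$.

**Proposition 7.** *Let $\phi$ be good, let $G$ be a smooth diffeomorphism of $\mathbb H$, and let $j\ge1$. Arbitrarily close to $\phi$ in any given $C^r$ norm there is a good function for which the following holds, with some $\mathbf x_j$, $n_j$ and $0<\rho_j<1/j$. On the ball $|\zeta|\le j$, the two sides of (2) are at $C^j$ distance less than $1/j$, and the corresponding orbit segments lie in $\Omega_\delta$.*

*Proof.* Take distinct numbers $s_1,\dots,s_\nu>0$, so small that $\phi=\phi^*$ near every $u_n(s_l)$. Take any $a_l,t_l\in\mathbb R^d$, and write $t_l=(t_{l,1},t'_l)$. The index $l$ is read modulo $\nu$. Let $\rho=2^{-i}$ with $i\to\infty$.

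Since $d\tau_1\ne0$, we can choose points $b_l\to\gamma(s_l)$ with $\tau_1(b_l)=\rho t_{l,1}$. By Proposition 5(i), we can then choose $c^l\to c(s_l)$ with
$$\Lambda\big(\xi^N(b_l,c^l)\big)=\rho\,\Lambda(b_{l+1}+\rho a_l).$$

We impose (10) at $(b_l,c^l,\rho t'_l)$ for every $l$. This prescribes values and slopes at finitely many points. These points tend to the *distinct* points $u_n(s_l)\in\mathcal O$, and the prescribed data tend to the values and slopes of $\phi$ there. So the conditions can be met by adding affine functions with coefficients tending to $0$, multiplied by fixed cutoffs with disjoint supports in $\mathcal O$. We obtain good functions $\phi_\rho\to\phi$. Let $T_\rho$ be the corresponding maps.

Near $\gamma(s_l)$, the maps $\Lambda\circ T_\rho$ converge to $\Lambda\circ T$. The quadratic Taylor term of this limit at $\gamma(s_l)$ is $q_{s_l}$, because $DT(\gamma(s_l))=0$ and $D\Lambda(P)=I$. By (11) and Taylor's formula,
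$$\Lambda T_\rho(b_l+\rho\zeta)=\rho\Big[\Lambda(b_{l+1}+\rho a_l)+\rho\big(X(s_l)\operatorname{diag}(t_l)Y(s_l)\zeta+q_{s_l}(\zeta)+o(1)\big)\Big].$$
Here $o(1)$ tends to $0$ with all derivatives on compact sets.

For bounded $\zeta$ and small $\rho$, the expression $y$ in square brackets lies in $\Lambda(W)$. Hence $T_\rho(b_l+\rho\zeta)=\Theta^i\Lambda^{-1}(y)$, and so
$$F^iT_\rho(b_l+\rho\zeta)=\Lambda^{-1}(y)=b_{l+1}+\rho\big(g_l(\zeta)+o(1)\big),$$
where
$$g_l(\zeta)=a_l+B(s_{l+1})\big(X(s_l)\operatorname{diag}(t_l)Y(s_l)\zeta+q_{s_l}(\zeta)\big).$$

Let $r_1,\dots,r_\nu>0$. The iterate $(F^iT_\rho)^\nu$, rescaled at $b_1$ by the factor $\rho r_1$, converges to the composition of the maps $\zeta\mapsto g_l(r_l\zeta)/r_{l+1}$. As all $s_l\to0$, these maps tend to the maps (13) with parameters
$$a=a_l/r_{l+1},\qquad t=t_lr_l/r_{l+1},\qquad\sigma=\sigma_l:=r_l^2/r_{l+1}.$$
The cyclic linear system $2\log r_l-\log r_{l+1}=\log\sigma_l$ is invertible, so all these parameters can be prescribed.

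It remains to return to the simplex. Rescaling at $\Psi_0(b_1)$ instead of at $b_1$ conjugates the limit by $D\Psi_0(\gamma(s_1))$. As $s_1\to0$, this tends to the isomorphism $L=D\Psi_0(\gamma(0)):V\to\mathbb H$.

We therefore first choose a composition of maps (13) close to $L^{-1}GL$, then choose the $s_l$ small, and finally choose $\rho$ small. All intermediate points lie in the sets $\Psi_n(\mathcal B_K)\subset\Omega_\delta$. ∎

### 3.7. The Proof of Theorem 1

(iii) The diffeomorphisms of $\mathbb H$ form a separable metrizable space. Choose a sequence $(G_j)$ of them such that every diffeomorphism is the limit of a subsequence. Starting from $\phi^*$, apply Proposition 7 successively to $G_1,G_2,\dots$, obtaining good functions $\phi_1,\phi_2,\dots$.

Once $\mathbf x_j,\rho_j,n_j$ are fixed, formula (5) shows that the conclusion for $G_j$ persists under $C^j$-small changes of $\phi$ in $\mathcal F_K$. We may therefore make $\|\phi_{j+1}-\phi_j\|_{C^{j+2}}$ decrease so fast that the limit $\phi$ is smooth, belongs to $\mathcal F_K$, and satisfies all these conclusions. For $\ell=\ell_\phi$, the map $\mathcal R$ is universal in $\Omega_\delta$.

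(ii) By Proposition 2, $\ell=\ell_0$ on $[0,m-\delta]$. For small $|\varepsilon|$, we have $|\varepsilon|(z\ell_0(z))'<1$ on this interval, and $(1-\delta)/p_k<m-\delta$ for all $k$. Now apply Proposition 1(i) with $Z=m-\delta$. It also shows that $\mathbf p$ is stable.

(i) Admissibility is part of Proposition 2, and uniqueness of the Nash equilibrium was noted in Section 2. At an interior fixed point all damages are equal, so the point is $\mathbf p$. Near a boundary fixed point with $x_k=0$, the factor $w_k$ is bounded below by a constant greater than $1$. Every nearby interior orbit therefore leaves a fixed neighbourhood of that point, so the point is unstable. ∎

### 3.8. The Proof of Theorem 2

(i) Start from $\ell^{(2)}(z)=z$. For $m=3,4,\dots$, apply Theorem 1 with $\ell_0=\ell^{(m-1)}$, $\delta=1/4$ and uniform weights. This gives a step size $\varepsilon_m$ and a function $\ell^{(m)}$. These functions stabilize on bounded intervals, and their limit is a smooth damage function equal to $\ell^{(m)}$ on $[0,m+3/4]$. The equation on $m$ links with uniform weights uses only the values on $[0,m]$.

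(ii) A hyperbolic attractor persists, up to topological conjugacy, under $C^1$-small perturbations on a trapping neighbourhood (see [17, Chapter 18]). Together with (2), this gives the second assertion.

For the first, take $G=\lambda I$ with $0<\lambda<1$. We obtain a hyperbolic attracting periodic orbit in $\Omega_\delta$. Over some multiple of its period, the derivative has spectral radius as close to $\lambda$ as we wish. For finitely many hyperbolic attracting orbits, all such spectral radii would be bounded by one constant less than $1$. Letting $\lambda\to1$ shows that there are infinitely many.

(iii) Admissibility and the two strict inequalities used in the proof of Theorem 1(ii) are open conditions. So is the presence of finitely many given hyperbolic attractors. Finally, let $\pi$ be a nonzero polynomial uniformly close to $\sqrt{\ell''}$ on $[0,m+1]$. Then
$$\ell'(0)z+\int_0^z(z-t)\,\pi(t)^2\,dt$$
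is a polynomial damage function, and it is $C^1$-close to $\ell$ on that interval. ∎

## 4. Conclusion

For $m\ge3$, the step-size bound in the convergence theorem of [1] cannot in general be replaced by admissibility together with asymptotic stability of the optimum. With nearly uniform weights, these conditions allow a smooth convex damage function whose replicator map is universal in the full dimension of the simplex. The price of cognition is $1$, yet on an open set of initial distributions the cumulative damage stays above $\delta^{-1}$ times its optimal value forever.

The construction uses large values of $|\varepsilon|\mu$, and the additional attractors lie close to the vertices. We have not determined the least value of $|\varepsilon|\mu$ at which universality occurs, or whether a real-analytic damage function can be universal. The set of weights that allow universality at an admissible step size contains a neighbourhood of the uniform distribution and, by Proposition 1(ii), omits a nonempty open set. Its exact shape remains open.
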